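# A Subcubic Cutting Plane Method for Convex Feasibility and Convex-Concave Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the feasibility problem, a convex set $K\subset[-R,R]^n$ is accessed through a separation oracle, and we must find a point of $K$ unless $K$ contains no ball of radius $\epsilon$. Jiang, Lee, Song and Wong (STOC 2020) solved it with $O(n^3\log\kappa)$ operations, where $\kappa=nR/\epsilon$, and conjectured that this many are necessary.

We show that the conjecture fails for bounded-error randomized algorithms whenever the oracle's answer is a function of the query point. Our method uses $O(n^{1.61}\log\kappa)$ oracle calls and $O(n^{3-\delta}\log\kappa)$ operations, for an absolute constant $\delta>0$.

- The dependence on $\log\kappa$ is linear, so the speedup persists at exponentially high accuracy. In that regime, Obozov and Gasnikov (2026) have proposed a cubic lower bound for deterministic algorithms.
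- The same bounds hold for nonsmooth convex-concave games.

Our method replaces matrix-vector products by random sketches. An oracle that defeats the sketches reveals a high-dimensional family of valid cuts, and we use that family to make the sketches work again.

## 1 Introduction

Each iteration of a cutting plane method applies a dense preconditioner to a new cut. This costs $n^2$, and $\Omega(n\log\kappa)$ cuts are needed. The products appear impossible to batch, since each one determines the next query. This led to the conjecture that feasibility requires $\Omega(n^3\log\kappa)$ time [JLSW20, Conjecture 1.7].

Call an oracle *fixed* if its answer is a Borel function of the query point. Any deterministic subroutine that keeps no state between calls is fixed. Let $\mathrm{SO}$ be the cost of one call.

**Theorem 1.1 (Main result).** Let $\delta=10^{-7}$. There is a randomized algorithm that, given a fixed separation oracle for a convex set $K\subset[-R,R]^n$, runs in expected time
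$$O\big(n^{1.61}\,\mathrm{SO}\log\kappa+n^{3-\delta}\log\kappa\big).$$
If $K$ contains a ball of radius $\epsilon$, it finds a point of $K$ with probability at least $1-1/\kappa$.

| Reference | Oracle calls | Other operations |
|---|---|---|
| Ellipsoid method | $n^2\log\kappa$ | $n^4\log\kappa$ |
| [Vai89] | $n\log\kappa$ | $n^{\omega+1}\log\kappa$ |
| [LSW15] | $n\log\kappa$ | $n^3\log^{O(1)}\kappa$ |
| [JLSW20], [OG26] | $n\log\kappa$ | $n^3\log\kappa$ |
| Theorem 1.1 | $n^{1.61}\log\kappa$ | $n^{3-\delta}\log\kappa$ |

### 1.1 Applications

**Theorem 1.2 (Convex-concave games).** Let $\mathcal X,\mathcal Y\subset B(0,R)$ be closed convex sets of total dimension $n$. Let $f$ be convex-concave and $L$-Lipschitz on $\mathbb R^n$. Suppose a fixed subgradient oracle and projection onto $\mathcal X\times\mathcal Y$ each cost $\mathcal T$. For $\epsilon\in(0,1/2]$ and $\kappa=n/\epsilon$, we can find $(\hat x,\hat y)\in\mathcal X\times\mathcal Y$ such that, with probability at least $1-1/\kappa$,
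$$\max_{y\in\mathcal Y}f(\hat x,y)-\min_{x\in\mathcal X}f(x,\hat y)\le\epsilon LR.$$
The expected time is $O(n^{1.61}\mathcal T\log\kappa+n^{3-\delta}\log\kappa)$.

### 1.2 Previous works

The closest work is by Obozov and Gasnikov [OG26]. They study fixed oracles and count scalar operations plus $n$ times the number of calls. They propose a deterministic lower bound of $\Omega(n^3\log\kappa)$ when $\log(R/\epsilon)\ge n$, and a randomized bound of $\widetilde\Omega(n^{7/3})\log\kappa$ for very large $\kappa$. They leave a randomized cubic bound open. Theorem 1.1 rules it out for this cost measure.

They also note that a lower bound must account for a solver that probes an old cut after learning later ones. Our algorithm is built on such return visits.

### 1.3 Discussion of optimality

Our result has four limitations.

1. It uses more than $O(n\log\kappa)$ oracle calls.
2. The verdict that no ball exists has one-sided error and comes without a certificate.
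3. The oracle may not adapt to the history of queries.
4. We count exact arithmetic operations.

We do not refute versions of the conjecture that demand optimal query complexity, certificates, or robustness to history-dependent oracles. We have not tried to optimize $\delta$.

### 1.4 Related works

Our potential is a regularized form of the dual of the inscribed ellipsoid problem [TKE88]. We compute it by the Lewis weight iteration of [CP15]. The word *wall* comes from the parallel lower bound of [BJLLS19].

We also borrow several standard ideas:

- freezing coordinates by linear constraints, from discrepancy theory [LM15];
- locating large coordinates by sketching, as in [BLSS20];
- Gaussian conditioning, as in [BM11];
- matching means after deleting a little mass, from robust statistics [SCV18, ZJS22];
- Riesz products, from harmonic analysis.

## 2 Our Techniques

**Progress from orthogonal cuts.** We keep a list of valid inequalities and increase a determinant while controlling their sum. A new cut is inserted by lowering the weights of old ones, which we call *absorbing* it. Inserting $b$ nearly orthogonal cuts gains about $\sqrt b$. If all $b$ can be found before any is preconditioned, then one rectangular product handles them together.

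**Sketches and walls.** To obtain a cut orthogonal to given directions, we solve a low-dimensional problem on their span. Computing the directions exactly is too slow, so we use sketches with Gaussian error $z$. This fails only if the resulting cut $G(z)$ is correlated with $z$. Then $J=\mathbb E[G(z)z^\top]$ has many large singular values, and we call $G$ a *wall*.

Reweighting the Gaussian by $1+\langle z,\beta\rangle$ changes the mean cut by $J\beta$. So a wall can absorb cuts in exactly the directions that caused trouble. This lets us stiffen the metric in those directions and reduce the sketching error there. After enough walls, either the sketches succeed or the walls themselves give a large determinant.

**Renewal.** A sample from a wall tolerates only a small tilt $\beta$ before its weights become negative. Because the oracle is fixed, we can draw a new sample from the tilted distribution and tilt again. The wall survives this provided each tilt avoids a few influential directions, which we estimate in advance. Repeated renewal lets a wall of small weight absorb many cuts.

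**Organization.** Section 4 introduces the potential, Section 5 the sketches, and Section 6 the walls. Sections 7 and 8 assemble the algorithm. Appendix A treats games.

## 3 Preliminaries

We use a real RAM with arithmetic, square roots, comparisons, and uniform and Gaussian samples. We assume $n$ is large and ignore the rounding of parameters. We write $\|x\|_M^2=x^\top Mx$ and use $P_X$ for orthogonal projection onto $X$.

| Parameter | Value | Meaning |
|---|---|---|
| $b$ | $n^{10^{-6}}$ | experiments per round |
| $T$ | $n^{0.3}$ | rounds per block |
| $T_{\rm per}$ | $n/b^{81}$ | rounds between renewals |
| $T_{\rm ph}$ | $n/b^{22}$ | rounds per phase |
| $k$ | $\sqrt b\,T_{\rm ph}$ | target gain per phase |
| $\eta$ | $1/(100\sqrt b)$ | weight of a new cut |
| $\theta,\ \theta'$ | $b^{-24},\ b^{-162}$ | weight floors |
| $s$ | $n/b^2$ | sketch size |
| $\zeta$ | $e^{-Tb}$ | inner precision |
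| $W$ | $b^{11}$ | maximum number of walls |
| $\Theta$ | $n/b^{34}$ | weight of a wall |
| $N$ | $nb^{400}$ | samples per wall |
| $\rho$ | $b^{40}/\sqrt n$ | tilt scale |

Every factor written $\operatorname{poly}(b)$ is at most $b^{10^4}=n^{0.01}$. We use the following known results.

**Matrix multiplication.** We have $\omega\le9/4$ [OAI26, ABZ26]; any bound below $2.29$ would suffice. Inverses, generalized inverses, determinants and Cholesky factors have the same exponent. An $n\times n$ by $n\times n^{0.17}$ product costs $n^{2+o(1)}$ [Cop82].

**Vaidya's method [Vai89].** Starting from a unit box in dimension $m$, it reaches volume below that of a $\xi$-ball in $O(m\log(m/\xi))$ steps, each costing $O(m^3)$. Its polytope has $O(m)$ constraints, each a side of the box or a relaxation of a returned cut.

**Linear programming [Ren88].** A program with $O(m)$ variables and constraints, with polynomially bounded data and variables, can be solved to error $\xi$ in $\widetilde O(m^{\omega+1/2})\log(1/\xi)$ operations.

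**Subspace iteration [HMT11].** Given an $n\times n$ matrix $S$, we can find a subspace $Y$ of dimension $2h$ with $\|S(I-P_Y)\|\le2\sigma_{h+1}(S)$. This takes $\widetilde O(n^2h)$ operations and fails with probability $e^{-\Omega(h)}$.

**Concentration [Ver18].** Among $N$ independent samples in $\mathbb R^{2n}$, the frequencies of all intersections of two halfspaces are within $O(\sqrt{n/N})$ of their probabilities, except with probability $e^{-n}$.

Let $z_1,\dots,z_N$ be standard Gaussians in a subspace of $\mathbb R^n$, forming the rows of $Z$. Split them into *groups* of $n$ consecutive indices. With probability $1-e^{-n^{\Omega(1)}}$,
$$\|z_j\|^2\le2n,\qquad |\langle z_i,z_j\rangle|\le n^{2/3}\ \ (i\ne j),\qquad \|Z_c\|\le3\sqrt n\ \text{ for every group }c,\tag{1}$$
and
$$\|Z_S\|^2=O(n+|S|\log n)\quad\text{for every }S\subset[N].\tag{2}$$
Condition (1) can be checked in matrix multiplication time.

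## 4 Conic Cutting Plane Method

A *conic oracle* is a Borel map $\mathcal O:\mathbb R^n\to\mathbb R^n\setminus\{0\}$ with $\langle\mathcal O(x),x\rangle\le0$. A *cut* is a nonnegative combination of oracle answers and coordinate vectors. A vector $x^*\ge0$ is *consistent* if $\langle\mathcal O(x),x^*\rangle\ge0$ for every $x$.

### 4.1 Main result

**Theorem 4.1.** Given a conic oracle and $\Lambda\ge n$, we can compute a cut $a$ with $\|a\|\ge\Lambda$ such that $\mathbb E\langle a,x^*\rangle\le\|x^*\|_1$ for every consistent $x^*$. In expectation this takes $O(n^{1.61}\log\Lambda)$ calls and $O(n^{3-\delta}\log\Lambda)$ operations.

*Proof of Theorem 1.1.* Scale so that $R=1$, and translate so that $K\subset[1,3]^n$. Answer a conic query $(y,t)\in\mathbb R^{n+1}$ as follows.

- If $t\le0$, return $e_{n+1}$.
- If $x=y/t$ lies outside $[0,4]^n$, return a violated side, $e_i$ or $4e_{n+1}-e_i$.
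- Otherwise query $x$, and stop if $x\in K$. If not, let $h$ be the returned inward unit normal and return $(h,-\langle h,x\rangle)$.

Suppose $B(c,\epsilon)\subset K$, and put $x^*=(c,1)$. For the analysis, extend the oracle to $x\in K$ by a halfspace through $x$ that contains $c$. Then $x^*$ is consistent.

If no query lies in $K$, every cut $a$ satisfies $\langle a,x^*\rangle\ge\epsilon\|a\|/(5\sqrt n)$. By Markov's inequality, this has probability at most $20n^{1.5}/(\epsilon\Lambda)$. Take $\Lambda=20\kappa^3$. ∎

From now on, fix a consistent $x^*$. The *value* of a collection of cuts is the sum of their inner products with $x^*$. Every term in this sum is nonnegative.

### 4.2 The potential

**Lemma 4.2 (Weights).** Let $a_1,\dots,a_m\in\mathbb R^n$ with $m\le n^2$, and let $\vartheta\in[1/n,1]$. With $O(\log n)$ matrix operations we can compute weights $w_i\le1$ such that, for $M=\sum_i a_ia_i^\top/w_i$ and $\ell_i=\|a_i\|_{M^+}$,
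$$\max(\vartheta,\ell_i)\le w_i\le(1+n^{-3})\max(\vartheta,\ell_i).$$
For any $x$, the vector $d_i=\langle a_i,x\rangle/w_i$ minimizes $\sum w_id_i^2$ subject to $\sum d_ia_i=Mx$, and
$$\|d\|_\infty^2\le\sum_i w_id_i^2=\|x\|_M^2.\tag{3}$$

*Proof.* Iterate $w_i\mapsto\max(\vartheta,\ell_i)$ from $w=\mathbf 1$. This map is monotone, and multiplying its input by $c\ge1$ multiplies its output by at most $\sqrt c$. So the iterates decrease, and the largest logarithmic ratio of consecutive iterates halves at each step. The remaining claims follow from the normal equations and $\ell_i\le w_i$. ∎

The algorithm keeps a spanning list $A$ of cuts, called *rows*, initially the coordinate vectors. Its weights use the floor $\vartheta=\theta$. Define
$$\Phi(A)=\max_{\|u_i\|\le1}\Big(\log\Big|\det\sum_i a_iu_i^\top\Big|-\frac\theta2\sum_i\|u_i\|^2\Big).$$

**Lemma 4.3.** For lists with at most $m\le n^2$ rows, the following hold.

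(a) We have $-\theta m\le\Phi-\frac12\log\det M\le1$. Also $\Phi=\frac12\log\det\sum a_ia_i^\top\pm O(n\log n)$.

(b) Suppose $\|d\|_\infty\le1/2$ and $\sum d_i\ell_i^2/w_i=0$. Replace each $a_i$ by $(1-d_i)a_i$. Append any vectors, among which $t$ have Gram matrix $\succeq\sigma^2I$ in the metric $M^{-1}$. Then $\Phi$ increases by at least
$$t\log(1+2\sigma/3)-\theta t-\sum_i w_id_i^2-1.$$

(c) For lists $A_0,A_1$ with matrices $M_0,M_1$, define their *drift* by
$$D=\log\det\tfrac{M_0+M_1}2-\tfrac12\log\det M_0-\tfrac12\log\det M_1.$$
Then
$$\Phi(\tfrac12A_0\cup\tfrac12A_1)\ge\tfrac12\big(\Phi(A_0)+\Phi(A_1)\big)+D/4-O(\theta m+1).$$
This remains true after merging positive multiples of the same row.

(d) We can *compress* a list to $n$ cuts, losing $O(n\log n)$ in $\Phi$ and not increasing the value.

*Proof.* (a) By Cauchy–Binet and Cauchy–Schwarz, for any $u_i$,
$$2\log\Big|\det\sum a_iu_i^\top\Big|\le\log\det M+\log\det\sum w_iu_iu_i^\top\le\log\det M+\sum w_i\|u_i\|^2-n.$$
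Hence $2\Phi\le\log\det M+\sum(w_i-\theta)-n$.

The *canonical* choice $u_i=M^{-1/2}a_i/w_i$ has $\sum a_iu_i^\top=M^{1/2}$ and $\sum w_i\|u_i\|^2=n$. It misses this upper bound by $\sum(w_i-\theta)(1-\|u_i\|^2)\le2$, so it attains $\Phi$ within $1$. The second claim follows from $w_i\ge\theta$ and the choice $u_i=(\sum_j a_ja_j^\top)^{-1/2}a_i$.

(b) Take coordinates with $M=I$ and keep the canonical $u_i$. The old rows contribute $I-S$, where $S=\sum d_ia_ia_i^\top/w_i$. We have $\operatorname{tr}S=0$, $\|S\|\le1/2$, and
$$\|S\|_F^2\le\sum d_i^2\ell_i^2/w_i\le\sum w_id_i^2.$$
So $\log\det(I-S)\ge-\sum w_id_i^2$.

Assign to the $t$ new vectors the columns of their polar factor, and assign zero to any others. This adds a positive semidefinite matrix with $t$ eigenvalues at least $\sigma$. Since $I-S\preceq\frac32I$, the claim follows.

(c) Take $M_0=I$, and let $\lambda_j$ be the eigenvalues of $M_1$. The canonical vectors give
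$$\log\det\frac{I+M_1^{1/2}}2=\frac14\log\det M_1+\sum_j\log\cosh\frac{\log\lambda_j}4.$$
Now use $D=\sum_j\log\cosh\frac{\log\lambda_j}2$ and $\cosh x\le\cosh^4(x/2)$. When merging rows, take the corresponding weighted average of their vectors $u_i$.

(d) Form $n$ combinations of the rows with independent coefficients uniform in $[0,1/n]$. The value cannot increase. Take coordinates with $\sum a_ia_i^\top=I$. The distance of each new row from the span of the earlier ones is at least the absolute inner product of its coefficient vector with some unit vector. This is below $n^{-5}$ with probability at most $2n^{-3}$. Repeat until the determinant is at least $n^{-5n}$ in absolute value, and apply (a). ∎

## 5 Batched Cuts via Sketching

During a block we fix a metric $H\succ0$ and a matrix $B$ with $B^\top HB=I$. In *whitened coordinates*, a cut $g$ is written $B^\top g$ and a query $Bv$ is written $v$. Unmarked norms and orthogonality of cuts refer to these coordinates.

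Whitening a single cut costs $n^2$, so we postpone it. For each basis vector $v$ of a query subspace, we store $v$, $Bv$ and $B^{-\top}v$. This lets us project a cut onto that subspace without whitening it.

### 5.1 Cuts orthogonal to a subspace

**Lemma 5.1.** Let $E$ be a subspace of dimension $m\le\sqrt n$. A deterministic procedure, using $O(mTb)$ calls and $\widetilde O(nm^2Tb)$ operations, computes a cut $g$ and the vector $\bar g=g-P_Eg$. One of the following holds, and whitening reveals which.

- *Regular outcome:* after rescaling, $\|\bar g\|=1$ and $\|g-\bar g\|\le\zeta$.
- *Thin outcome:* the procedure also yields cuts $g',g''$ with $\|g'\|\ge1/\zeta$ and $\|g'+g''\|\le\zeta$.

*Proof.* Run Vaidya's method in $E$ on the projected oracle answers, with $\xi=\zeta^5$. If an answer has zero projection, return it. Otherwise scale the $O(m)$ retained answers $g_i$ so that $\|P_Eg_i\|=1$.

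No $x\in E$ with $\|x\|\le1/2$ has $\langle g_i,x\rangle\ge\xi$ for all $i$. By the minimax theorem, some convex combination of the $P_Eg_i$ has norm at most $2\xi$. Linear programming finds a convex combination $g=\sum\lambda_ig_i$ with $\|P_Eg\|\le\zeta^4$.

If $\|\bar g\|\ge\zeta^3$, the outcome is regular. Otherwise choose $i$ with $\lambda_i$ largest, and put $g'=\lambda_ig_i/(2\zeta^2)$ and $g''=g/(2\zeta^2)-g'$. ∎

### 5.2 Rounds

At the start of a block, draw an independent standard Gaussian matrix $\Xi_{ij}\in\mathbb R^{n\times s}$ for each $i<j\le b$. Precompute $B\Xi_{ij}$ and $B^{-\top}\Xi_{ij}$.

A *round* receives a subspace $U$ containing every $\bar g$ from the earlier rounds of the block. It performs *experiments* $j=1,\dots,b$:

1. For each $i<j$, compute $\Xi_{ij}^\top\bar g_i$. Project it orthogonally to all coefficient vectors previously used with $\Xi_{ij}$, and normalize it to obtain a coefficient vector $q$. Put $\tilde g_i=\Xi_{ij}q$.
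2. Apply Lemma 5.1 to $E=U+\operatorname{span}(\tilde g_i:i<j)$, extending the basis of $U$ by Gram–Schmidt. Call the result $g_j,\bar g_j$.

The round stops early if some $\bar g_j=0$. At its end, we whiten all results together.

The first experiment is *live*, and a later one is live if all its predecessors in the round are successes. A live regular experiment $j$ is a *success* if $|\langle\bar g_j,\bar g_i\rangle|\le1/(2b)$ for all $i<j$. Otherwise it is a *failure*. Only live outcomes are inserted into the list.

The *state* of experiment $j$ consists of the preceding history and the vectors $\Xi_{ij}^\top\bar g_i$.

**Lemma 5.2.** Conditional on the state of a live experiment, the vectors $\tilde g_i$ are distributed modulo $U$ as
$$\chi_i\bar g_i+z_i-\langle z_i,\bar g_i\rangle\bar g_i,\tag{4}$$
where the $z_i$ are independent standard Gaussians. Each $\chi_i$ is determined by the state, and $\chi_i\ge\sqrt s/2$ except with probability $e^{-\Omega(s)}$.

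*Proof.* The run depends on $\Xi=\Xi_{ij}$ only through adaptively chosen left and right products. Conditional on those products, $\Xi$ is still standard Gaussian between the orthogonal complements of the vectors used.

The earlier left vectors lie in $U$, so they are orthogonal to $\bar g_i$. The projection in Step 1 is therefore standard Gaussian in at least $s-T$ dimensions. Let $\chi_i$ be its norm, so that $\langle\bar g_i,\Xi q\rangle=\chi_i$. Since $q$ is orthogonal to the earlier right vectors, the component of $\Xi q$ orthogonal to $U$ and $\bar g_i$ is a fresh Gaussian. ∎

The oracle is fixed, so we can *replay* a live experiment later by substituting vectors $z_i$ of our choice into (4).

### 5.3 From failures to walls

Given the state of a live experiment $j\ge2$, define a random map $G(z)$. Choose a uniform index $i<j$ and a uniform sign. Replay with $z_i=\pm z$ and fresh Gaussians in the other positions. Return the resulting cut $g$ if it is regular and $\langle g,z\rangle>0$, and return $0$ otherwise. For $j=1$, put $G=0$.

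Let $J_0=\mathbb E[G(z)z^\top]$ for standard Gaussian $z$. Since $\|G\|\le2$, Bessel's inequality gives $\|J_0\|_F\le2$. Call the experiment *risky* if, given its state, it fails with probability at least $1/(10b)$.

**Lemma 5.3.** The expected value of $G(z)$ is at most the conditional expected value of the experiment's cut, counting a thin outcome as $0$. If the experiment is risky and all $\chi_i\ge\sqrt s/2$, then $\operatorname{tr}J_0=\Omega(\sqrt n/b^4)$.

*Proof.* The first claim follows from Lemma 5.2. For the second, orthogonality of $\bar g$ to $U$ and to (4) gives
$$\langle\bar g,z_i\rangle=-\big(\chi_i-\langle z_i,\bar g_i\rangle\big)\langle\bar g,\bar g_i\rangle.$$
Outside an event of probability $e^{-\Omega(s)}$, a failure thus implies $|\langle g,z_i\rangle|=\Omega(\sqrt s/b)$ for some $i$. We choose this index and the favorable sign with probability at least $1/(2b)$. Since $\langle G(z),z\rangle\ge0$ always, its expectation is $\Omega(\sqrt s/b^3)$. ∎

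## 6 Wall Maintenance

In this section, cuts are written in the whitened coordinates of the block that produced $G$. Let $[x]$ denote $x$ clipped to $[-\frac12,\frac12]$. A *wall* stores:

- The map $G$, and a distribution $\nu$ with density $\prod_i(1+[\langle z,\beta_i\rangle])$ relative to the Gaussian. The past tilts $\beta_i$ are mutually orthogonal.
- A subspace $X$ orthogonal to every $\beta_i$.
- $N$ independent samples $(g_j,z_j)$ of $(G(z),P_Xz)$, with $z\sim\nu$.
- Weights $y_j\in[0,1]$, offsets $o_j\in[-\frac12,\frac12]$, and a current tilt $\beta\in X$.

The wall's cuts are $\frac\Theta N y_j(1+o_j)g_j$. Under $\nu$, the vector $P_Xz$ is standard Gaussian and independent of the remaining coordinates. To sample $\nu$, draw a Gaussian and, for each $i$, reflect it along $\beta_i$ with probability $\max(0,-[\langle z,\beta_i\rangle])$.

**Installation.** Start with Gaussian $\nu$ and $X=\mathbb R^n$. Shrink $X$ by Lemma 6.2 and draw the samples. Set $y=\mathbf1$, $o=0$ and $\beta=0$. Keep the wall only if (1) holds and the matrix
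$$\hat J=\frac1N\sum_jg_jz_j^\top$$
has trace at least $\sqrt n/b^5$.

**Renewal.** Every $T_{\rm per}$ rounds, append $\beta$ to the past tilts. Replace $X$ by $X\cap\beta^\perp$, shrink it by Lemma 6.2, and draw new samples $(g'_j,z'_j)$. At the $i$-th renewal, look for $y',y''\in[0,1]^N$ with
$$\sum_jy'_jg'_j=\sum_jy''_jy_j(1+o_j)g_j,\qquad\sum_j(1-y'_j)\le3i\,b^{-119}N.\tag{5}$$
We allow error $n^{-100}$ in the equality. Adopt the new samples with weights $y'$, and reset $o$ and $\beta$ to zero. If (1) or (5) fails, discard the wall.

In all cases, renewal increases the value by at most $n^{-100}\|x^*\|_H$, where $H$ is the metric of the block that produced $G$.

### 6.1 Main result

Put $r_j=o_j-\langle z_j,\beta\rangle$. Section 7 maintains the following invariants whenever (2) holds:
$$\|\beta\|^2\le1/b,\qquad\sum_j(1-y_j)\langle z_j,\beta\rangle=0,\qquad\|r\|^2\le nb^{162}.\tag{6}$$

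**Theorem 6.1.** With probability $1-O(b^{-200})$, the following hold over an installation attempt and its at most $b^{59}$ renewals. Every sample satisfies (1) and (2), no renewal fails, and
$$\operatorname{codim}X\le\operatorname{poly}(b),\qquad\sum_j(1-y_j)=O(b^{-60}N),\qquad\|\hat J-J_0P_X\|_F=O(b^{-30}).$$
In particular, the trace test passes if $\operatorname{tr}J_0=\Omega(\sqrt n/b^4)$.

### 6.2 Influential directions

**Lemma 6.2.** With $2N$ evaluations of $G$, we can remove $O(b^{180})$ dimensions from $X$ so that, except with probability $e^{-\Omega(b)}$, every remaining unit vector $v$ satisfies
$$\big\|\mathbb E_\nu\big[G(z)\,\langle z,v\rangle\,(P_{X\cap v^\perp}z)^\top\big]\big\|_F=O(b^{-90}).$$

*Proof.* Draw the component $z_\perp$ of $z$ outside $X$, and independent standard Gaussians $\xi_0,\xi,\xi'$ in $X$. Put
$$G_1=G\Big(z_\perp+\frac{\xi_0+\xi}{\sqrt2}\Big),\qquad G_2=G\Big(z_\perp+\frac{\xi_0+\xi'}{\sqrt2}\Big),\qquad S=\mathbb E\big[\langle G_1,G_2\rangle\,\xi\xi'^\top\big].$$
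Let $h_v=\mathbb E[G_1\langle\xi,v\rangle\mid z_\perp,\xi_0]$. Then $S$ is symmetric and $v^\top Sv=\mathbb E\|h_v\|^2$. By Bessel's inequality, $\operatorname{tr}S\le4$.

For orthogonal unit vectors $u,v\in X$, conditioning on $\xi_0+\xi$ gives
$$\mathbb E[h_v\langle\xi_0,u\rangle]=\tfrac12\,\mathbb E_\nu[G(z)\langle z,v\rangle\langle z,u\rangle].$$
By Bessel's inequality again, the squared Frobenius norm in the statement is at most $4v^\top Sv$.

For fixed unit $u,v$, the variable $\langle G_1,G_2\rangle\langle\xi,u\rangle\langle\xi',v\rangle$ is subexponential. By Bernstein's inequality and a net, $N$ samples estimate $S$ to spectral error $O(b^{-200})$. Apply subspace iteration with $h=b^{180}$ and remove the resulting subspace. On what remains, $v^\top Sv=O(b^{-180})$. ∎

### 6.3 Replacing the sample

An old sample can have a badly biased mean, because its weights were chosen adaptively. The next lemma needs only its halfspace frequencies to be accurate.

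**Lemma 6.3.** Let $\mu,\mu'$ be finitely supported nonnegative measures with $\mu'(C)\le\mu(C)+\pi$ for every open halfspace $C$. Then we can delete at most $\pi$ mass from $\mu'$, and some mass from $\mu$, so that the remaining measures have the same first moment.

*Proof.* The two sets of attainable first moments are compact and convex. Fix a direction $x$. Delete from $\mu'$ the mass $\pi$ on which $\langle g,x\rangle$ is largest. For each $t\ge0$, the remaining mass of $\{\langle g,x\rangle>t\}$ is at most its $\mu$-mass.

Integrating over $t$, the remaining moment in direction $x$ is at most $\int\langle g,x\rangle_+\,d\mu$. This number is the moment of a submeasure of $\mu$. So no direction strictly separates the two sets, and they intersect. ∎

*Proof of Theorem 6.1.* Let $t_j=1+[\langle z_j,\beta\rangle]$. Since $|o_j|\le1/2$, the number $t_j$ is within $|r_j|$ of both $1+o_j$ and $1+\langle z_j,\beta\rangle$. By (6),
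$$\sum_j\big(t_j-y_j(1+o_j)\big)_+\le\sum_j(1-y_j)+2\|r\|_1\le\sum_j(1-y_j)+2b^{-119}N.$$

We have $1+[x]=\frac12+\int_{-1/2}^{1/2}\mathbf1_{x>t}\,dt$. By uniform convergence, the old sample weighted by $t_j$ therefore approximates the new law of $G$ on every halfspace to within $O(b^{-200})$, whatever $\beta$ is. The new sample does too. Lemma 6.3 shows by induction that (5) is feasible.

By Lemma 6.2, a renewal changes $\mathbb E_\nu[G(z)(P_Xz)^\top]$ by $O(b^{-90})$ in Frobenius norm, apart from restricting it to the new $X$. Clipping contributes only $e^{-\Omega(b)}$. The total change is $O(b^{-31})$.

Each empirical matrix has expected squared Frobenius error at most $4n/N$. Markov's inequality and a union bound give the estimate on $\hat J$. Finally,
$$|\operatorname{tr}\hat J-\operatorname{tr}J_0|\le O(b^{-30}\sqrt n)+2\sqrt{\operatorname{codim}X},$$
which gives the claim about the trace test. ∎

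## 7 Absorbing a Block of Cuts

Let $V_t$ be the total value of the rows and the walls before block $t$ of a phase.

### 7.1 Main result

**Theorem 7.1.** A block of $T$ rounds has the following properties.

(a) If it has $m$ successes, $\Phi$ increases by at least $\eta\max(m,T)/5$. If it has a live thin outcome, $\Phi$ increases by at least $\eta Tb$.

(b) $\mathbb E[V_{t+1}\mid\text{past}]\le V_t+n^{-50}\sum_{t'\le t}V_{t'}$.

(c) Every wall whose sample satisfies (2) maintains (6), and has at most $66nb^{162}$ inactive samples (defined below).

(d) Apart from installations and renewals, the block costs $Tn^{2+o(1)}$ operations and $T^3\operatorname{poly}(b)$ calls.

### 7.2 The metric and the absorption rule

At the start of the block, compute $w$ and $M$ for the rows.

In each wall, call sample $j$ *eligible* if $|o_j|\le1/4$. Apply Lemma 4.2, with floor $\theta'$, to the eligible vectors $y_jg_j$. Call an eligible sample *active* if its resulting weight $w'_j$ is at most $2\theta'$. All other samples are *inactive*. Since $\sum\ell_j^2/w'_j\le n$, at most $nb^{162}$ eligible samples are inactive.

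For $v$ supported on active samples, let $Pv$ be the representation of $\sum v_jy_jg_j$ by eligible samples that has least $w'$-weighted norm. The map $P$ is linear, and (3) gives
$$\|Pv\|_\infty\le\sqrt{2\theta'}\,\|v\|_2,\qquad\|Pv\|_2\le\sqrt2\,\|v\|_2.\tag{7}$$

In the original coordinates, define
$$F=\frac{\rho\Theta}N\sum_{j\ \rm active}y_jg_jz_j^\top\quad\text{for each wall},\qquad H=M+\sum_{\rm walls}FF^\top.$$
This is the metric used in Section 5. By (3), $\|x^*\|_M\le V_t$. Together with (1), this gives
$$\|x^*\|_H\le nV_t.\tag{8}$$

To absorb a vector $f$, define for each wall
$$\Delta(f)=\rho F^\top H^{-1}f,\qquad v_j(f)=\langle z_j,\Delta(f)\rangle\,\mathbf1_{j\ \rm active}.$$
Note that $\|\Delta(f)\|\le\rho\|f\|$, where $\|f\|$ is the whitened norm.

Let $L_0f$ have entries $\langle a_i,H^{-1}f\rangle/w_i$ on the rows and $v_j(f)$ on the samples. For each group $c$ of each wall, let $L_cf=(P-I)(v(f)\mathbf1_c)$. Call $c$ *bad for $f$* if $|v_j(f)|>1/40$ for some $j\in c$. Put
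$$d(f)=L_0f+\sum_{c\ \rm bad}L_cf.$$
The correction spreads a large change to a few samples over many samples.

**Lemma 7.2.** Replacing $a_i$ by $(1-d_i(f))a_i$ and $o_j$ by $o_j-d_j(f)$ subtracts exactly $f$ from the sum of all cuts. If $\|f\|\le1/20$, then each wall has at most $b^{81}$ bad groups, and $\|d(f)\|_\infty\le1/20$.

*Proof.* The term $L_0f$ subtracts $(M+\sum FF^\top)H^{-1}f=f$. Each $L_cf$ subtracts zero. The bound on the rows is (3).

By (1), any $b^{81}$ samples form a matrix of squared norm at most $3n$. Their values $v_j^2$ therefore sum to at most $3b^{80}$, so they cannot all exceed $1/1600$. This bounds the number of bad groups.

The restriction of $v$ to the bad groups has squared norm at most $b^{81}\cdot9n\rho^2=9b^{161}$. By (7), its image under $P$ has entries at most $1/40$. ∎

### 7.3 The block

To *impose* a linear functional of $f$ means to add its whitened vector to $U$. It then vanishes on every later $\bar g$ of the block.

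1. Start with $U=0$. Impose $\sum_i(L_0f)_i\ell_i^2/w_i$, summed over the rows. For each wall, impose
$$\langle\beta,\Delta(f)\rangle,\qquad\sum_j(1-y_j)\langle z_j,\Delta(f)\rangle,\qquad\sum_{j\ \rm inactive}r_j\langle z_j,\Delta(f)\rangle,$$
and $\langle r,L_cf\rangle$ for each of its groups $c$.

2. Set $d=0$ and run $T$ rounds. After each round:
   - Let $f=2\eta\sum\bar g$, summed over its successes and its failure, if any. Add $d(f)$ to $d$.
   - Add all of its vectors $\bar g$ to $U$.
   - *Freeze* every coordinate $i$ with $|d_i|\ge1/20$, by imposing $(L_0f)_i$ and every $(L_cf)_i$.

3. Apply $d$ as in Lemma 7.2. Let $f_{\rm tot}$ be the sum of the vectors $f$, and subtract $\Delta(f_{\rm tot})$ from each wall's $\beta$. Append the row $\eta g$ for each success. Append one live thin pair if there is one.

4. If fewer than $W$ walls have been installed in this phase, then with probability $\eta Tb/\Theta$ *inspect* one of the $Tb$ experiment slots, chosen uniformly. If it is live, attempt to install its wall. Finally, perform any renewals that are due.

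### 7.4 Proof of Theorem 7.1

The successes of a round have a Gram matrix with eigenvalues in $[1/2,3/2]$. A failure is preceded by at least one success. So a round with $m'$ successes has $\|f\|\le5\eta\sqrt{m'}\le1/20$. The vectors $f$ from different rounds are orthogonal.

Frozen coordinates never change again within the block. Hence $\|d\|_\infty\le1/10$, and the offsets stay in $[-\frac12,\frac12]$.

**(a)** On the rows, $d=L_0f_{\rm tot}$, so $\sum w_id_i^2\le25\eta^2m$. The successful cuts have Gram matrix $\succeq I/3$ in the metric $H^{-1}$, and hence also in $M^{-1}$. Apply Lemma 4.3(b) with $t=m$ and $\sigma=\eta/\sqrt3$. If there is no live thin outcome, then $m\ge T$. If there is one, apply the lemma instead with $t=1$ and $\sigma=1/\zeta$.

**(b)** By Lemma 7.2 and (8), Step 3 changes the value by at most
$$-\eta\sum_{\text{live regular }g}\langle g,x^*\rangle+O(Tb\zeta nV_t).$$
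Each live experiment is inspected with probability at most $\eta/\Theta$. Its sampled wall has expected value $\Theta\,\mathbb E\langle G,x^*\rangle$. Being live is determined by the state. So by Lemma 5.3, the negative term pays for Step 4 in expectation. The renewal errors are bounded by (8), applied to the blocks that produced the walls.

**(c)** The imposed functionals preserve the middle condition of (6). They also make the increments of $\beta$ and $r$ orthogonal to their values at the start of the block. In particular, $\|\beta\|^2\le\rho^2T_{\rm per}=1/b$.

Suppose that $\|r\|^2\le nb^{162}$ so far. By (2), fewer than $n$ samples have $|\langle z_j,\beta\rangle|>1/8$. At most $64\|r\|^2$ have $|r_j|>1/8$. So at most $66nb^{162}$ samples are inactive.

Let $f^c$ be the sum of $f$ over the rounds in which $c$ is bad. The increment of $r$ is
$$\mathbf1_{\rm inactive}\,Z\Delta(f_{\rm tot})-(P-I)\sum_cv(f^c)\mathbf1_c.$$
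By (2), the first term has squared norm $O(nb^{162}\rho^2T\log n)$. By orthogonality of the rounds, $\sum_c\|f^c\|^2\le b^{81}T$. So by (1) and (7), the second has squared norm $O(nb^{81}\rho^2T)$. Summing over the blocks between two renewals gives $\|r\|^2=O(nb^{161}\log n)$, which closes the induction.

**(d)** There are at most $b^{412}$ maps $L_0,L_c$, each of norm at most $b^{250}$. Hence $\|d\|_2^2\le b^{1324}T$. This bounds the number of frozen coordinates, and gives $\dim U\le b^{1740}T$.

All matrices needed by the block can be precomputed in $n^{\omega+o(1)}\operatorname{poly}(b)\le n^2T$ operations. In one round:

- the sketches cost $O(b^2ns)=O(n^2)$;
- whitening and unwhitening $O(b)$ vectors costs $n^{2+o(1)}$;
- Lemma 5.1 costs $nT^3\operatorname{poly}(b)\le n^{1.91}$ operations and $T^2\operatorname{poly}(b)$ calls.

It remains to find the bad groups and the frozen coordinates. Both are determined by the entries above a constant threshold in a vector $u=\sum_cL_cf_c$. Here the sum includes $c=0$, the $f_c$ are known, and $\|u\|^2\le T\operatorname{poly}(b)$.

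Draw a normalized Gaussian matrix $\Gamma$ with $T\operatorname{poly}(b)$ rows, and precompute each $\Gamma L_c$. Then $\Gamma^\top\Gamma u$ estimates every entry of $u$ within $1/200$, except with probability $e^{-b}$. Evaluate the $T\operatorname{poly}(b)$ candidate entries exactly. This costs $nT\operatorname{poly}(b)$ per round.

The exact answers do not depend on $\Gamma$, so a union bound applies despite adaptivity. Before Step 3, verify them by exact matrix products. If one was wrong, or the time bound is exceeded, restart the block. This has conditional probability below $n^{-60}$, so the error term in (b) covers it. ∎

## 8 Phases

A *phase* starts with a list $A_0$ of at most $nb$ rows, with matrix $M_0$, and with no walls. It runs blocks until either $T_{\rm ph}$ rounds have passed or the drift from $A_0$ reaches $k$. Let $A_1$ be the final rows, and put
$$A'=\tfrac12A_0\cup\tfrac12A_1,\qquad A''=n^{-3}\big(A_0\cup\text{the cuts of all walls at installation}\big).$$
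In $A'$, merge the two copies of each old row.

If $\det\sum_{a\in A''}aa^\top\ge e^{n\sqrt b}\det M_0$, choose $A''$ and compress it. Otherwise choose $A'$, and compress it if it has more than $nb$ rows. Multiply the chosen list by $1-1/n$ and discard the walls.

### 8.1 Many walls imply a large determinant

**Lemma 8.1.** Suppose $W$ walls are installed and the conclusions of Theorem 6.1 hold for each. Then $A''$ is chosen.

*Proof.* Let $H_i$ and $M_i$ be the matrices of the block that produced wall $i$. Let $F_i$ be $\rho\Theta\hat J$ at its installation, and let $F_{i,j}$ be its matrix $F$ in the block that produced wall $j>i$. All are written in the original coordinates, so
$$H_j=M_j+\sum_{i<j}F_{i,j}F_{i,j}^\top.$$

*Each wall is large in many directions.* In the wall's own coordinates, $\operatorname{tr}\hat J\ge\sqrt n/b^5$ and $\|\hat J\|_F\le3$. So at least $h=n/(36b^{10})$ singular values of $\hat J$ exceed $1/(b^6\sqrt n)=1/(\rho\Theta)$. Thus $F_iF_i^\top\succeq H_i$ on a subspace of dimension $h$.

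*Walls barely change.* Put $c_j=1-y_j\mathbf1_{j\ \rm active}$. By Theorems 6.1 and 7.1(c), $\sum c_j=O(b^{-60}N)$. Since $\|Z\|\le3\sqrt N$, in the wall's coordinates we have
$$\Big\|\frac1N\sum_jc_jg_jz_j^\top\Big\|_F=O(b^{-30}).$$
After whitening by $H_i$, the difference $E_{i,j}=F_{i,j}-F_i$ is therefore the sum of a matrix of rank $\operatorname{poly}(b)$ and a matrix of squared Frobenius norm $O(nb^{-48})$. It follows that
$$E_{i,j}E_{i,j}^\top\preceq H_i/(100W)\tag{9}$$
on a subspace of codimension $O(nb^{-37})$.

Every block starts with drift below $k$. So on a subspace of codimension at most $5k$,
$$M_0/4\preceq M_j\preceq4M_0.\tag{10}$$
Let $Y$ be the intersection of all these subspaces. Its codimension is $O(W^2nb^{-37}+Wk)\le h/2$. Restrict all quadratic forms to $Y$.

*The determinant grows.* Put $Q_j=M_0+\sum_{i<j}F_iF_i^\top$. We claim that $Q_j/5\preceq H_j\preceq5Q_j$. If this holds for all $i<j$, then (9) gives $\sum_{i<j}E_{i,j}E_{i,j}^\top\preceq Q_j/20$. With (10),
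$$H_j\preceq4Q_j+Q_j/10,\qquad Q_j\preceq4H_j+Q_j/10,$$
which proves the claim.

Hence $F_jF_j^\top\succeq Q_j/5$ on $h/2$ dimensions of $Y$. Each wall thus multiplies the determinant on $Y$ by at least $(6/5)^{h/2}$. Since $Q_{W+1}\succeq M_0$ everywhere, interlacing gives, on the whole space,
$$\det Q_{W+1}\ge e^{\Omega(nb)}\det M_0.$$
Finally, $Q_{W+1}\preceq n^{O(1)}\sum_{a\in A''}aa^\top$, by $w_i\ge\theta$ and (1). This loses only $e^{O(n\log n)}$ in the determinant. ∎

### 8.2 Proof of Theorem 4.1

Run phases until some row has norm at least $\Lambda$, and output that row.

**Value.** A phase has fewer than $n$ blocks. By Theorem 7.1(b), each $V_t$ has expectation at most $2V_0$, and the value at the stopping time has expectation at most $(1+n^{-40})V_0$. The value of $A''$ is at most $n^{-3}\sum_tV_t$.

So $A'$ and $A''$ together have expected value at most $(1+3n^{-2})V_0$. After the final scaling, the value is a nonnegative supermartingale across phases. It starts at $\|x^*\|_1$, which gives the required bound on the output.

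**No phase loses potential before compression.** If $A''$ is chosen, the gain is $\Omega(n\sqrt b)$, even after compression. If $A'$ is chosen, Lemma 4.3(c) gives half the sum of the block gains, plus $D/4$, minus $O(nb^{-23})$. The last term is negligible, because either $D\ge k$ or the blocks gain at least $\eta T_{\rm ph}/5$.

Such a phase gains $\Omega(\eta)$ per new row. Between two compressions we therefore gain $\Omega(n\sqrt b)$, while a compression loses $O(n\log n)$. Compressions thus cost at most half of the total gain.

**A phase usually gains $\Omega(k)$.** The expected number of inspections is at most $b^{13}$. With probability $1-o(1)$, Theorem 6.1 applies to all of them, and every $\chi_i$ is at least $\sqrt s/2$.

The gain is $\Omega(k)$ in each of these cases:

- the drift reaches $k$;
- a quarter of the blocks have a live thin outcome;
- a quarter of the rounds have $b$ successes.

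Otherwise at least $T_{\rm ph}/2$ rounds contain a failure. By the martingale Chernoff bound, with probability $1-o(1)$ at most $T_{\rm ph}/4$ failures come from experiments that are not risky. So there are at least $T_{\rm ph}/4$ risky experiments.

While fewer than $W$ walls have been installed, each is inspected with probability $\eta/\Theta$. These probabilities sum to $\Omega(b^{11.5})\gg W$. By Lemma 5.3 and Theorem 6.1, every such inspection installs a wall. Another Chernoff bound shows that $W$ walls are installed, except with probability $o(1)$. Then Lemma 8.1 applies.

**Running time.** Initially $\Phi\ge-n$, and before termination $\Phi=O(n\log\Lambda)$. So the expected number of phases is $O((n/k)\log\Lambda)$.

The blocks of a phase cost $T_{\rm ph}n^{2+o(1)}$. Installations and renewals evaluate $G$ at $n\operatorname{poly}(b)$ points, with all changes of coordinates batched. These evaluations cost $n^2T^3\operatorname{poly}(b)\le n^{2.91}$ operations and $nT^2\operatorname{poly}(b)$ calls. The programs (5) cost $n^{\omega+1/2+o(1)}\operatorname{poly}(b)$. The blocks dominate the operation count.

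In total, the expected number of operations is
$$\frac{n\log\Lambda}{k}\cdot T_{\rm ph}\,n^{2+o(1)}=\frac{n^{3+o(1)}}{\sqrt b}\log\Lambda=O(n^{3-\delta}\log\Lambda),$$
and the expected number of calls is $nT^2\operatorname{poly}(b)\log\Lambda=O(n^{1.61}\log\Lambda)$. ∎

## Appendix A. Cutting Plane Method for Saddle Point Problems

*Proof of Theorem 1.2.* Scale so that $L=R=1$, and put $\mu=\epsilon/4$. Let $z^*$ be the saddle point of
$$f(x,y)+\tfrac\mu2\|x\|^2-\tfrac\mu2\|y\|^2$$
on $\mathcal X\times\mathcal Y$. Its gap for $f$ is at most $\mu$.

Adding $2\operatorname{dist}(x,\mathcal X)-2\operatorname{dist}(y,\mathcal Y)$ makes $z^*$ an unconstrained saddle point. The oracles give a fixed selection $\mathcal F=(\nabla_x,-\nabla_y)$ for this penalized function. By strong monotonicity,
$$\langle\mathcal F(z),z-z^*\rangle\ge\mu\|z-z^*\|^2.$$

Translate so that $z^*\in[1,3]^n$. Use the reduction of Section 4.1 with $h=-\mathcal F(z)$, stopping if $h=0$. Each cut carries two additional quantities: its total coefficient $\lambda=\sum\lambda_i$ on the answers that come from $\mathcal F$, and the corresponding sum $\sum\lambda_iz_i$ of query points. Both are updated linearly.

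Apply Theorem 4.1 with $\Lambda=C\kappa^8$ for a large constant $C$. With probability at least $1-1/\kappa$, the output has value at most $4n\kappa$ at $(z^*,1)$.

Every box or coordinate cut has value at least $1$, so their coefficients sum to at most $4n\kappa$. All answers have norm $O(n)$, so $\lambda=\Omega(\Lambda/n)$. Hence $\bar z=\sum\lambda_iz_i/\lambda$ satisfies
$$\|\bar z-z^*\|^2\le\frac{4n\kappa}{\mu\lambda}\le\frac{\epsilon^2}{16}.$$
The gap is $2$-Lipschitz, so the projection of $\bar z$ onto $\mathcal X\times\mathcal Y$ has gap at most $\epsilon$. ∎

## References

- [ABZ26] A. Amanov, M. van den Berg, J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054.
- [BJLLS19] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS 2019.
- [BLSS20] J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. STOC 2020.
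- [BM11] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.
- [Cop82] D. Coppersmith. Rapid multiplication of rectangular matrices. SIAM J. Comput., 1982.
- [CP15] M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC 2015.
- [HMT11] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.
- [JLSW20] H. Jiang, Y. T. Lee, Z. Song, S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games and its applications. STOC 2020; arXiv:2004.04250.
- [LM15] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. SIAM J. Comput., 2015.
- [LSW15] Y. T. Lee, A. Sidford, S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. FOCS 2015.
- [OAI26] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.
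- [OG26] M. Obozov, A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288.
- [Ren88] J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. Math. Programming, 1988.
- [SCV18] J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS 2018.
- [TKE88] S. Tarasov, L. Khachiyan, I. Erlikh. The method of inscribed ellipsoids. Soviet Math. Doklady, 1988.
- [Vai89] P. Vaidya. A new algorithm for minimizing convex functions over convex sets. FOCS 1989.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [ZJS22] B. Zhu, J. Jiao, J. Steinhardt. Generalized resilience and robust statistics. Ann. Statist., 2022.
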